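# On Set-Based Multiobjective Search Without an Acceptance Check

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many indicator-based evolutionary algorithms add k offspring to m parents and then delete the least useful solution k times. The set-based hill climber of Zitzler, Thiele, and Bader also checks that the resulting set is no worse than the old one. Their experiments showed no significant effect of this check. This paper proves that, once k ≥ 2, no monotonicity guarantee survives without it. Take any continuous, strictly Pareto-compliant indicator on an open, connected objective space with at least two objectives. Then suitable offspring steer every population to every set of m mutually incomparable vectors, however ties are broken. The same holds for any truncation that is optimal in each of two or more stages. For the biobjective hypervolume and 2 ≤ k ≤ m, the fastest sustained decay is by a factor exp(−Θ(k/m)) per generation. Deterioration also occurs with ordinary mutation. On the linear benchmark COCZ, with fixed m ≥ 3 and k ≥ 2, the hypervolume-based algorithm with the check comes within an additive constant of the optimum in expected cubic time. Without the check, a randomly initialized run misses a small constant fraction of the optimum for exponentially many generations, with high probability.**

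***Index Terms*— Convergence, deterioration, hypervolume indicator, running time analysis, set preference relations.**

## I. Introduction

A multiobjective evolutionary algorithm can be read as a search in a space of sets. Zitzler, Thiele, and Bader [17] developed this view into a general method. The user supplies a preference relation on sets that refines Pareto dominance, and their algorithm SPAM climbs with respect to it. Its main operator adds k offspring to the m parents and truncates the pool one solution at a time, always leaving the best possible remainder. An *acceptance check*, line 5 of their Algorithm 1, then rejects the outcome if it is worse than the parent set.

Generational algorithms such as that of [8] have no such check, and [17] describes most existing optimizers as (1,1)-strategies on sets. Section V-A of [17] asks whether the check matters. In the experiments reported there, one generation in 50 to 100 produced a worse set, and removing the check did not significantly change the results. The check was still recommended as a safeguard against cycling. This raises three questions: 1) can a well-designed indicator make the check unnecessary; 2) how far and how fast can quality fall without it; and 3) does this happen with ordinary random variation?

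Earlier work approaches these questions from two sides. Selection by dominance and density is known to deteriorate [10], and so is hypervolume selection with a moving reference point [9]. A fixed Pareto-compliant indicator is the usual remedy. The guarantees for it concern archivers that receive one solution at a time or are non-decreasing by assumption [4], [12]. On the other side, one greedy truncation can lose more hypervolume than an optimal one by an arbitrarily large factor [3], [6], and experiments favor immediate over batch truncation [5]. These studies do not determine where repeated truncation can lead.

This paper does so. Specifically, it:

1) proves that, for k ≥ 2, every population can be steered to every set of m mutually incomparable vectors, for every continuous, strictly Pareto-compliant indicator on an open, connected objective space of dimension at least two (Theorem 3.1);
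2) determines the worst-case decay rate of the biobjective hypervolume for 2 ≤ k ≤ m, up to a constant in the exponent (Theorem 4.1); and
3) shows that, for fixed m ≥ 3 and k ≥ 2, the check separates polynomial from exponential approximation time on the benchmark COCZ with standard bit mutation (Theorem 4.2).

The first result is modeled on the theorems of McKelvey [13] and Schofield [15], by which a suitable agenda can lead majority voting almost anywhere. There the cause is an intransitive preference. Here every decision is optimal for one fixed total preorder. The third result differs from the exponential lower bound in [14], which concerns reaching the exact optimum from a particular initial population with one offspring per generation.

Section II introduces the model, Section III proves the general theorem, and Section IV treats the hypervolume indicator. The running time analysis is given in the Appendix.

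## II. Set-Based Search Without an Acceptance Check

### A. Basic Terms

Unlike in [17], objectives and indicators are maximized. In Sections II and III, the objective space $Z\subseteq\mathbb R^n$ is nonempty, open, and connected, and $n\ge2$. Solutions are identified with their objective vectors. We write $a\ge b$ for the componentwise order and $a\gg b$ if every component of $a$ is strictly larger. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum.

A *population* is a multiset of $m\ge1$ vectors of $Z$. For nonempty finite multisets $A$ and $B$ we write:

- $A\succcurlyeq B$ if for every $b\in B$ some $a\in A$ satisfies $a\ge b$;
- $A\succ B$ if $A\succcurlyeq B$ but not $B\succcurlyeq A$;
- $A\gg B$ if for every $b\in B$ some $a\in A$ satisfies $a\gg b$.

The set of distinct maximal vectors of $A$ is $\mathrm{Max}(A)$. An *antichain* has pairwise incomparable, and hence distinct, members. We abbreviate $A\cup\{x\}$ to $A\cup x$ and $A\setminus\{x\}$ to $A\setminus x$.

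### B. Indicators

An indicator $I$ assigns a real number to every nonempty finite subset of $Z$. Multiplicities are ignored.

*Definition 2.1:* An indicator is *admissible* if:

- **(A1)** $A\succ B$ implies $I(A)>I(B)$;
- **(A2)** the map $(z_1,\dots,z_r)\mapsto I(\{z_1,\dots,z_r\})$ is continuous on $Z^r$ for every $r$.

Condition (A1) is strict Pareto compliance. In the terms of [17], it says that $I$ induces a refinement of weak Pareto dominance. No smoothness, additivity, or submodularity is assumed.

The main example is the hypervolume $H(A)$, the volume of $\bigcup_{a\in A}[0,a]$, on $Z\subseteq(0,\infty)^n$. Other examples are weighted hypervolumes with a positive integrable density and the integral R2 indicator on the open unit cube; see [16].

For an admissible indicator,

$$A\succcurlyeq B\ \Longrightarrow\ I(A)\ge I(B).\tag{1}$$

Indeed, translating $A$ by $\varepsilon\mathbf 1$ gives a set $A_\varepsilon\succ B$, and we can let $\varepsilon$ decrease to zero.

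### C. Truncation

*Definition 2.2:* A *schedule* is a sequence $(k_1,\dots,k_s)$ of positive integers with sum $k$. A *generation* adds $k$ offspring from $Z$ to the population and then runs $s$ stages. Stage $i$ deletes $k_i$ members so that the indicator value of the remainder is as large as possible. Ties are broken arbitrarily. The $m$ survivors form the next population.

The schedule $(1,\dots,1)$ is *iterative truncation*, Algorithm 3 of [17]. The schedule $(k)$ is exact subset selection. Because ties are arbitrary, the model also covers every hierarchy of set preferences that starts with an admissible indicator. Examples from [17] are $\preccurlyeq_{H,C,D}$ and the hypervolume with nondominated sorting.

*Definition 2.3:* We write $P\leadsto Q$ if there is a finite sequence of offspring multisets that turns $P$ into $Q$ however ties are broken.

The relation $\leadsto$ is reflexive and transitive.

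## III. Reachability Under Arbitrary Admissible Indicators

*Theorem 3.1:* Let $Z\subseteq\mathbb R^n$ be open and connected with $n\ge2$, let $I$ be admissible, and let the schedule have $s\ge2$ stages. Then $P\leadsto Q$ for every population $P$ and every antichain $Q\subseteq Z$ of size $m$.

The idea is to surround a parent with slightly worse offspring that together make it dispensable. The parent is deleted first, and all but one of these offspring are deleted afterward. We show that such offspring exist near every point, and then chain the resulting small steps together. The assumptions of Theorem 3.1 hold throughout Sections III-A to III-C.

### A. Elementary Moves

To *offer* a nonempty set of at most $k$ vectors means to use it as offspring, with repetitions to make up the number $k$. Put $j=k_s+1$. Since $s\ge2$, we have $2\le j\le k$.

*Lemma 3.2:* Let $P$ be the current population.

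1) If $x$ is offered and $|\mathrm{Max}(P\cup x)|\le m$, the next population has the same maximal vectors as $P\cup x$.
2) If $x$ is offered and $P\cup x$ is an antichain of size $m+1$, the next population is a best $m$-subset of $P\cup x$.
3) If a set $S$ of size $j$ is offered and $P\cup S$ is an antichain of size $m+j$, the first $s-1$ stages leave a best $(m+j-1)$-subset of $P\cup S$. The last stage leaves a best $m$-subset of that set.

*Proof:* Suppose that a stage reduces a pool $A$ to a multiset $B$ of size $t$. For each member of $B$, choose a vector of $\mathrm{Max}(A)$ that weakly dominates it. Enlarge the set of chosen vectors to a set $C\subseteq\mathrm{Max}(A)$ of size $\min(t,|\mathrm{Max}(A)|)$. Then $C\succcurlyeq B$.

The stage could have kept $C$, together with further members if necessary. So (1) and (A1) rule out $C\succ B$. Hence $B\succcurlyeq C$, and maximality gives $C\subseteq B$.

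Thus a stage with $t\ge|\mathrm{Max}(A)|$ preserves $\mathrm{Max}(A)$, and any other stage returns a best $t$-subset of $\mathrm{Max}(A)$. The claims follow because the pool has size $m+j-1$ after stage $s-1$ and size at least $m+j$ before it. ■

*Lemma 3.3:* If $Q$ is an antichain of size $m$ and $Q\gg P$, then $P\leadsto Q$.

*Proof:* Number the members of $Q$ so that $\{q_1,\dots,q_r\}$ is an inclusion-minimal subset with $\{q_1,\dots,q_r\}\gg P$. By minimality, there are distinct $p_1,\dots,p_r\in P$ with $q_i\gg p_i$.

Let $M_t=\mathrm{Max}(P\cup\{q_1,\dots,q_t\})$. For $t\le r$, this set omits $p_1,\dots,p_t$, so $|M_t|\le m$. For $t\ge r$, it equals $\{q_1,\dots,q_t\}$. Offer $q_1,\dots,q_m$ in successive generations. By Lemma 3.2(1) and induction, the maximal vectors after generation $t$ are $M_t$. Finally, $M_m=Q$. ■

### B. Moving a Single Solution

The next lemma finds the dispensable parent. An *arc* is the image of a continuous injective map on $[0,1]$.

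*Lemma 3.4:* Let $R\subseteq Z$ be finite, possibly empty. Let $\Gamma\subseteq Z\setminus R$ be an arc such that $R\cup\Gamma$ is an antichain. Then there are $S\subseteq\Gamma$ with $|S|=j$ and $p\in\Gamma\setminus S$ such that

$$I(R\cup S)>I\big(R\cup(S\setminus x)\cup p\big)\quad\text{for all }x\in S.\tag{2}$$

*Proof:* Parametrize $\Gamma$ by $\gamma$, and consider the continuous function

$$F(t_1,\dots,t_j)=I\big(R\cup\{\gamma(t_1),\dots,\gamma(t_j)\}\big)$$

on $[0,1]^j$. Its maximizers form a nonempty compact set. No maximizer has a repeated entry, since replacing that entry by a new one would increase $F$ by (A1).

Among the maximizers, choose one whose separation $\min_{i\ne l}|t_i-t_l|$ is smallest, and call this separation $\delta>0$. Let $S=\{\gamma(t_1),\dots,\gamma(t_j)\}$. Let $p=\gamma(t)$, where $t$ is the midpoint of two entries at distance $\delta$. Then $p\notin S$.

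If any one entry is replaced by $t$, at least one of these two entries remains. The new tuple has separation at most $\delta/2$, so it is not a maximizer. This is (2). ■

For an antichain $R$ of size $m-1$, let $W(R)$ be the open set of vectors in $Z$ that are incomparable to every member of $R$.

*Lemma 3.5:* If $x$ and $x'$ lie in the same connected component of $W(R)$, then $R\cup x\leadsto R\cup x'$.

*Proof:* Mutual reachability defines an equivalence relation on $W(R)$. It suffices to show that its classes are open.

Fix $z\in W(R)$. Put $\varphi(x)=I(R\cup x)$ and $c=\varphi(z)$. On $W(R)$, the function $\varphi$ is continuous and strictly increasing with respect to dominance.

*Step 1: Protecting $R$.* By (A1), $I(R\cup z)>I((R\setminus r)\cup z)$ for all $r\in R$. By (A2), there is therefore an open cube $V\subseteq W(R)$ around $z$ such that

$$I(R\cup x)>I((R\setminus r)\cup T)\tag{3}$$

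for all $r\in R$, $x\in V$, and $T\subseteq V$ with $1\le|T|\le j+1$. By (1), a best subset of $R\cup T$ of any given size at least $m$ then contains all of $R$.

*Step 2: Moving up.* Let $x,x'\in V$ with $\varphi(x)<\varphi(x')$. Then offering $x'$ turns $R\cup x$ into $R\cup x'$. If $x'\ge x$, this follows from Lemma 3.2(1). Otherwise $x$ and $x'$ are incomparable, and it follows from Lemma 3.2(2) and Step 1.

*Step 3: An arc on which $\varphi=c$.* Let $\psi(\sigma,\tau)=\varphi(z+\sigma e_1-\tau e_2)$. Choose first $\tau_0>0$ and then $\sigma_0>0$ so small that the corresponding rectangle lies in $V$ and

$$\psi(\sigma,\tau_0)<c\le\psi(\sigma,0)\quad\text{for }0\le\sigma\le\sigma_0.$$

For each such $\sigma$, exactly one $\tau(\sigma)\in[0,\tau_0]$ satisfies $\psi(\sigma,\tau(\sigma))=c$. The function $\tau(\cdot)$ has a compact graph and is therefore continuous. The vectors $z+\sigma e_1-\tau(\sigma)e_2$ form an arc $\Gamma\subseteq V$. It is an antichain because $\varphi$ is constant on it.

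*Step 4: Moving down.* Take $S$ and $p$ from Lemma 3.4, and put

$$p^+=p+\varepsilon\mathbf 1,\qquad S^-=\{x-\varepsilon\mathbf 1:x\in S\}.$$

For small $\varepsilon>0$, these $j+1$ vectors form an antichain in $V$ and still satisfy (2). Moreover,

$$c^-:=\max_{x\in S^-}\varphi(x)<c<\varphi(p^+)=:c^+.$$

Offer $S^-$ to the population $R\cup p^+$. By Lemma 3.2(3), the first $s-1$ stages discard exactly one of the distinct vectors. It is not in $R$ by Step 1, and not in $S^-$ by (2). Hence it is $p^+$. By Step 1, the last stage leaves $R\cup x''$ for some $x''\in S^-$, and $\varphi(x'')\le c^-$.

Now let $x,x'$ lie in $\{v\in V:c^-<\varphi(v)<c^+\}$, which is a neighborhood of $z$. Offering $p^+$, then $S^-$, and then $x'$ turns $R\cup x$ into $R\cup x'$, however ties are broken. ■

*Lemma 3.6:* If $m$ vectors move along continuous paths in $Z$ and form an antichain at all times, then the final population is reachable from the initial one.

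*Proof:* Around the members of an antichain, choose open cubes in $Z$ so small that vectors from different cubes are incomparable. By Lemma 3.5, the members can be moved one after another to arbitrary positions in their cubes. Thus the class of mutual reachability is locally constant along the motion, and hence constant. ■

### C. Moving the Whole Population

The antichains in $Z$ need not form a connected space, so one more argument is required.

*Proof of Theorem 3.1:* Fix $P$. Call a tuple $A\in Z^m$ *good* if $P\leadsto Q$ for every antichain $Q\subseteq Z$ of size $m$ with $Q\gg A$. By Lemma 3.3, $P$ is good. The good tuples form a closed subset of $Z^m$, because $Q\gg A$ implies $Q\gg A'$ for all $A'$ near $A$.

To see that this subset is also open, let $A$ be good and $\mathrm{Max}(A)=\{b_1,\dots,b_r\}$. Choose positive integers $m_1,\dots,m_r$ with sum $m$. For $-1\le\tau\le1$, put

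$$Q_\tau=\Big\{b_i+\tau\varepsilon\mathbf 1+\frac{l\varepsilon}{2m}(e_1-e_2):\ 1\le i\le r,\ 1\le l\le m_i\Big\}.$$

If $\varepsilon>0$ is small, every $Q_\tau$ is an antichain of size $m$ in $Z$, and $Q_1\gg A\gg Q_{-1}$. Since $A$ is good, Lemma 3.6 gives $P\leadsto Q_1\leadsto Q_{-1}$.

Every $A'$ near $A$ satisfies $A'\gg Q_{-1}$. So any antichain $Q\gg A'$ of size $m$ satisfies $Q\gg Q_{-1}$ and is reachable by Lemma 3.3. Hence $A'$ is good.

As $Z^m$ is connected, all tuples are good. Given a target $Q$, translate it by $-\varepsilon\mathbf 1$ for small $\varepsilon>0$ to obtain a tuple $A\in Z^m$ with $Q\gg A$. Therefore $P\leadsto Q$. ■

### D. Consequences and Limits

*Corollary 3.7:* Under the assumptions of Theorem 3.1, the following holds for every tie-breaking rule.

1) If no generation can decrease some real function of the population, then this function is constant on the antichains of size $m$.
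2) Suppose that in every generation, given the past, the tuple of offspring falls into each nonempty open subset of $Z^k$ with positive probability. Then, from any start, every neighborhood of every antichain of size $m$ is visited with positive probability.

*Proof:* The first claim holds because any two antichains are mutually reachable.

For the second, fix an offspring sequence that witnesses $P\leadsto Q$, and give each parent and offspring its own label. There are finitely many strict inequalities between the indicator values of label sets. By (A2), all of them survive small perturbations of the offspring. A choice of labels that is optimal after the perturbation was therefore optimal before it. So every perturbed run follows the labels of an unperturbed run and ends near $Q$. The offspring fall into the required open sets with positive probability. ■

The first claim means that the unchecked algorithm is not a hill climber for any measure that distinguishes two antichains, whether or not that measure is $I$. Theorem 3.1 fails if any of the following assumptions is dropped.

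1) *Two stages.* If $s=1$, the parent set is one of the candidates, so $I$ never decreases.
2) *Two objectives.* If $n=1$, the best vector is never lost.
3) *Strictness.* The continuous, weakly compliant indicator $\max_{a\in A}\sum_i a_i$ never decreases.
4) *Continuity.* The indicator $\lfloor\max_{a\in A}a_1\rfloor+H(A)/(1+H(A))$ satisfies (A1) on $(0,\infty)^n$, and its integer part never decreases.

In particular, the theorem makes no claim about the hierarchies of [17] that start with a weak refinement, such as the unary epsilon indicator.

## IV. Hypervolume-Based Search

This section considers iterative truncation with the hypervolume $H$ and the origin as reference point. The *contribution* of a pool member is the volume lost when it alone is deleted.

### A. Speed of Deterioration

*Theorem 4.1:* Let $Z=(0,\infty)^2$ and $k\ge2$. Every generation retains at least the fraction $m/(m+k)$ of the hypervolume. Conversely, there is an antichain $P$ of size $m$ that can be steered to $0.85^{\,t}P$ in $2t\lceil m/\lfloor k/2\rfloor\rceil$ generations, for every integer $t\ge1$.

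For $2\le k\le m$, the fastest sustained decay is thus by a factor $\exp(-\Theta(k/m))$ per generation. If $k=m$ is even, every objective value of every member can fall by 15% every four generations.

*Proof:* The first claim is the standard bound for greedy deletion; see [6]. Contributions are volumes of disjoint regions, so a deletion from a pool of size $r$ retains at least the fraction $(r-1)/r$. Multiply these fractions for $r=m+1,\dots,m+k$.

For the second claim, consider the parent $p=(1,1)$ with offspring $u=(0.5,1.7)$ and $v=(1.6,0.5)$. Table I shows that $p$ is deleted first and $v$ second.

TABLE I. Contributions within one family

| Pool | $p$ | $u$ | $v$ |
|---|---|---|---|
| $\{p,u,v\}$ | 0.25 | 0.35 | 0.30 |
| $\{u,v\}$ | – | 0.60 | 0.55 |
| $\{u\}$ | – | 0.85 | – |

Let $P$ consist of $p_i=(1000^i,1000^{-i})$ for $1\le i\le m$. In a first sweep, treat up to $\lfloor k/2\rfloor$ members per generation. Give each treated member two offspring by multiplying it componentwise by $u$ and by $v$. Any further offspring are copies, and these are deleted first. In a second sweep, do the same with the coordinates of $u$ and of $v$ interchanged.

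Every descendant of $p_i$ in these sweeps is at most $3p_i$. Its box therefore shares an area of at most $2\cdot9/1000$ with the boxes of other families. The parents' boxes have area 1 in the first sweep and 0.85 in the second. Measured in units of this area, contributions in the whole pool differ from those within a family by less than 0.022. Members not being treated have contribution at least 0.85 within their family.

All relevant margins in Table I are at least 0.05. Hence all treated parents are deleted first, followed by all offspring of type $v$. After both sweeps, $p_i$ has become $0.85p_i$. Since scaling preserves all comparisons, the construction can be repeated. ■

### B. Running Time With Standard Mutation

So far, the offspring were chosen by an adversary. We now turn to the benchmark COCZ [11]. For $x\in\{0,1\}^{2N}$, let $y$ and $w$ count the ones in the first and second half. The objectives are

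$$f(x)=(y+w,\ y+N-w).$$

A solution is Pareto-optimal exactly if $y=N$.

Each of the $k$ offspring is created independently by choosing a parent uniformly at random and flipping each bit with probability $1/(2N)$. The pool is truncated iteratively, with arbitrary ties. The *unchecked* algorithm always accepts the result. The *checked* algorithm accepts it if the hypervolume has increased, rejects it if the hypervolume has decreased, and may do either in case of equality. As in the experiments of [17], no random set mutation is used.

Let $H_t$ be the hypervolume of the population after $t$ generations, and put

$$h^*=\frac72-\frac1{2(m-1)}.$$

*Theorem 4.2:* Fix $m\ge3$ and $k\ge2$, and let $N$ be sufficiently large. No population has hypervolume above $h^*N^2$, and the following holds with constants depending only on $m$ and $k$.

1) From any initial population, the checked algorithm reaches $H_t\ge h^*N^2-m^3$ after an expected $O(N^3)$ generations.
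2) There are $\varepsilon>0$, $0<\lambda<1$, and $C$ such that the unchecked algorithm satisfies, for every initial population and every $t$,
$$\Pr\big[H_t\ge(h^*-\varepsilon)N^2\big]\le\lambda^te^{\varepsilon N}+Ce^{-\varepsilon N}.$$
3) With a uniformly random initial population, the unchecked algorithm reaches $(h^*-\varepsilon)N^2$ within $e^{\varepsilon N/2}$ generations only with probability $e^{-\Omega(N)}$.

The proof is in the Appendix. By part 2, even an optimal initial population is lost within $O(N)$ generations, with high probability. The proof of part 1 also works for $k=1$, where the check is redundant. Thus going from one offspring to two changes the time that the unchecked algorithm needs to reach $(h^*-\varepsilon)N^2$ from polynomial to exponential.

The constant $\varepsilon$ given by the proof is very small, so the theorem is compatible with the measurements in [17]. It concerns the population itself and says nothing about an external archive.

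## V. Conclusion

The acceptance check of set-based search cannot be replaced by a better choice of continuous, strictly Pareto-compliant indicator. Under the assumptions of Theorem 3.1, a schedule with one stage never loses quality, while every other schedule can be steered to any antichain. For the hypervolume, the loss can be geometric in the worst case. On COCZ with fixed $m\ge3$ and $k\ge2$, ordinary mutation already prevents arbitrarily good approximation in polynomial time.

Two questions remain open. One is to describe the reachable populations for hierarchies that start with a weak refinement. The other is the true size of the loss in Theorem 4.2, particularly when $m$ and $k$ grow with $N$.

## Appendix

We first locate the optimum. Give member $i$ the scaled coordinates $\eta_i=y_i/N$ and $\omega_i=w_i/N$. Then $h=H/N^2$ is a continuous function on $[0,1]^{2m}$ that does not depend on $N$. Put $d=1/(m-1)\le1/2$.

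*Lemma A.1:* The maximum of $h$ is $h^*$. Up to the order of the members, it is attained only at $\eta_i=1$, $\omega_i=(i-1)d$.

*Proof:* Suppose first that all $\eta_i=1$ and $\omega_1\le\dots\le\omega_m$. Define the gaps $g_0=\omega_1$, $g_m=1-\omega_m$, and $g_i=\omega_{i+1}-\omega_i$ for $0<i<m$. The whole scaled front dominates an area of $7/2$. The population misses two strips and $m+1$ triangles, so

$$h=\frac72-g_0-g_m-\frac12\sum_{i=0}^m g_i^2.\tag{4}$$

Since the gaps sum to one, this is equivalent to

$$h^*-h=(1-d)(g_0+g_m)+\frac{g_0^2+g_m^2}{2}+\frac12\sum_{i=1}^{m-1}(g_i-d)^2.\tag{5}$$

This proves the claim for populations on the front. In general, raising all $\eta_i$ to one does not decrease $h$. It strictly increases $h$ if the $\omega_i$ are distinct and some $\eta_i<1$. ■

*Proof of Theorem 4.2, part 1:* Call a population *stable* if its hypervolume cannot be increased by replacing one member with a one-bit mutant of some member.

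Suppose that the population is not stable. With probability $\Omega(1/N)$, the first offspring is a suitable mutant and all others are copies. The pool then has at most $m+1$ distinct vectors, so the first $k-1$ deletions lose no area. They therefore retain every maximal vector whose box has positive area. The last deletion then yields a population as good as any $m$ members of the original pool, and $H$ increases.

Since $H$ is a non-decreasing integer bounded by $4N^2$, a stable population is reached after an expected $O(N^3)$ generations.

In a stable population, every maximal member has $y=N$, since otherwise flipping a zero in its first half would increase $H$. There are also $m$ distinct maximal vectors. Otherwise, as $N\ge m$, a dominated or repeated member could be replaced by an unoccupied front point adjacent to an occupied one.

So (4) applies, with integer gaps $\gamma_i=Ng_i$. If $\gamma_0\ge1$, decreasing $w_1$ by one changes $H$ by $N+\gamma_0-\gamma_1-1>0$. Hence $\gamma_0=0$, and by symmetry $\gamma_m=0$. Moving one unit from an inner gap $\gamma_i$ to an adjacent inner gap $\gamma_l$ changes $H$ by $\gamma_i-\gamma_l-1$. Adjacent inner gaps thus differ by at most one, and each inner gap differs from their mean $dN$ by less than $m$. By (5), $h^*N^2-H\le m^3$. ■

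For the unchecked algorithm we use an exponential drift argument in the manner of Hajek [7]. Let $G=H/N$, and let $\Delta G$ be its change in one generation. Call a population *$\delta$-close* if its members can be ordered so that $1-\eta_i\le\delta$ and $|\omega_i-(i-1)d|\le\delta$ for all $i$.

*Lemma A.2:* There are constants $0<\delta\le1/4$, $0<\lambda<1$, and $K$ such that, for large $N$, every population satisfies $\mathbb E[e^{\Delta G}]\le K$, and every $\delta$-close population satisfies $\mathbb E[e^{\Delta G}]\le\lambda$.

*Proof:* Let $L$ be the total number of bits flipped in the generation. It is binomial with mean $k$, so

$$\mathbb E[e^{\theta L}]\le M(\theta):=\exp\big(k(e^\theta-1)\big)\quad\text{for }\theta\ge0.$$

An offspring with $\ell$ flipped bits exceeds its parent by at most $\ell$ in each objective, and objective values are at most $2N$. It therefore adds an area of at most $4N\ell$. Hence $\Delta G\le4L$ always holds, and we can take $K=M(4)$.

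Now let the population be $\delta$-close. We take $\delta\le d/10$ sufficiently small in terms of $m$ and $k$, and then $N$ sufficiently large. A *family* consists of a member and its offspring.

*Step 1: Small moves.* Suppose that $L\le\delta N$. If some family has no survivor, then all survivors lie within $2\delta$, in each scaled coordinate, of at most $m-1$ of the optimal points. By Lemma A.1 and continuity, $h$ then drops by a positive constant. In particular, $\Delta G\le-d$.

Otherwise each family has exactly one survivor, which differs from the parent by some $(\Delta y_i,\Delta w_i)$. Put $a_i=\eta_i+\omega_i$, $b_i=\eta_i+1-\omega_i$, and $a_0=0$. On the convex set of ordered $2\delta$-close configurations, $h$ is the quadratic polynomial $\sum_i(a_i-a_{i-1})b_i$. Its gradient there is within $O(\delta)$ of its gradient at the optimum. Evaluating the latter gives

$$\Delta G\le(1+d)(\Delta y_1+\Delta y_m)+2d\sum_{i=2}^{m-1}\Delta y_i+(1-d)(\Delta w_m-\Delta w_1)+c\,\delta L,\tag{6}$$

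where $c>0$ depends only on $m$.

*Step 2: Gains are rare or small.* Let $\mathcal E$ be the event that all of the following hold:

- $L\le\delta N$;
- no offspring flips a zero in the first half;
- no offspring of member 1 flips a one in the second half;
- no offspring of member $m$ flips a zero in the second half.

Each offspring has at most $2\delta N$ forbidden bits. By the union bound and Markov's inequality,

$$\Pr[\mathcal E^c]\le k\delta+\frac{k}{\delta N}.$$

On $\mathcal E$, all terms of (6) except the last are nonpositive. So $\Delta G\le c\delta L$ in both cases of Step 1.

*Step 3: Losses have constant probability.* Let $\mathcal S$ be the event that all of the following hold:

- the first two offspring have member 2 as their parent;
- each of them flips exactly one bit in the first half, and this bit is a one;
- in the second half, the first flips two zeros and the second flips two ones;
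- no other bit is flipped in the generation.

Member 2 has at least $N/2$ ones in its first half. In its second half it has at least $dN/2$ ones and at least $dN/2$ zeros. Each of the two mutations can therefore occur in $\Omega(N^3)$ ways, each of probability at least $(2N)^{-3}/4$. Every other offspring is a copy with probability at least $1/4$. Hence $\Pr[\mathcal S]\ge q$ for a constant $q>0$ that does not depend on $\delta$. Since $1<2<m$ and $L=6$, we have $\mathcal S\subseteq\mathcal E$.

Let $p$ be the objective vector of member 2. On $\mathcal S$, its two mutants have the vectors $p+(1,-3)$ and $p+(-3,1)$. The pool consists of an antichain of size $m+2$ and $k-2$ copies, and the copies are deleted first. After that, $p$ has contribution $3\cdot3=9$, while every other member has contribution $\Omega(N)$. So $p$ is deleted next.

After the final deletion, either some family has no survivor, or (6) applies with $\Delta y_2=-1$ and all other members unchanged. In the latter case, $\Delta G\le-2d+6c\delta$. For small $\delta$, both cases give $\Delta G\le-d$.

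*Step 4: Combining the estimates.* Split the expectation over $\mathcal S$, $\mathcal E\setminus\mathcal S$, and $\mathcal E^c$. Using $e^{c\delta L}\ge1$ on $\mathcal S$ and the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain

$$
\begin{aligned}
\mathbb E[e^{\Delta G}]&\le e^{-d}\Pr[\mathcal S]+\big(\mathbb E[e^{c\delta L}]-\Pr[\mathcal S]\big)+\mathbb E[e^{4L};\mathcal E^c]\\
&\le M(c\delta)-q(1-e^{-d})+\sqrt{M(8)\Big(k\delta+\frac k{\delta N}\Big)}.
\end{aligned}
$$

For small $\delta$ and then large $N$, this is at most $\lambda:=1-q(1-e^{-d})/2$. ■

*Proof of Theorem 4.2, parts 2 and 3:* By Lemma A.1 and compactness, there is an $\varepsilon>0$ such that every population with $h\ge h^*-2\varepsilon$ is $\delta$-close. Put

$$Y_t=\exp\big(H_t/N-(h^*-2\varepsilon)N\big).$$

By Lemma A.2, the expectation of $Y_{t+1}$ given the past is at most $\lambda Y_t$ if $Y_t\ge1$, and at most $K$ otherwise. For a fixed initial population, induction gives

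$$\mathbb E[Y_t]\le\lambda^tY_0+C,\qquad C=\frac{K}{1-\lambda}.$$

Markov's inequality yields

$$\Pr\big[H_t\ge(h^*-\varepsilon)N^2\big]=\Pr\big[Y_t\ge e^{\varepsilon N}\big]\le(\lambda^tY_0+C)\,e^{-\varepsilon N}.\tag{7}$$

Since $Y_0\le e^{2\varepsilon N}$, part 2 follows.

Under uniform initialization, Chernoff's bound shows that the first member has $y<3N/4$ with probability $1-e^{-\Omega(N)}$. The population is then not $\delta$-close, so $Y_0<1$. Summing (7) over $t\le e^{\varepsilon N/2}$ proves part 3. ■
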